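# Reliability of the Grid Halving Test for the Continuous Time Constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous-time linear quadratic regulator with polyhedral input constraints can be solved by halving a time grid until the cost of a piecewise linear input stops decreasing. We ask whether the last cost decrease bounds the remaining error, and find that the answer depends on whether the input is allowed to jump. We consider a fixed horizon with terminal penalty, sufficiently fine grids, and any initial state whose optimal input is not piecewise affine. With the continuous hold, the error is at most a state-dependent multiple of the last decrease. For almost every such state the multiple can be taken to be 5/4. With the discontinuous hold, the error is bounded by a multiple of the 3/4 power of the last decrease, and this exponent is sharp for almost every such state with exactly one junction. We also derive an explicit two-term error expansion. It shows that, for almost every state with a junction, continuity raises the rescaled error by the factor √3 on average over the grid levels. The statements about almost every state assume an input matrix of full column rank and a positive definite terminal penalty.

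*Keywords:* Constrained Linear Quadratic Regulation, Continuous Time Systems, First-Order Holds, Stopping Criteria, Saturation Property

## 1. MOTIVATIONS FOR ANALYZING THE HALVING TEST

A continuous-time predictive controller must decide online when its time grid is fine enough. Pannocchia et al. (2009) proposed a rule that needs nothing beyond the quadratic programs already being solved: halve every interval, solve again, and stop when the relative cost decrease falls below a tolerance $\mu$. They studied two piecewise linear inputs. The piecewise linear hold (PWLH) may jump at the grid points, whereas the forward first-order hold (FFOH) is continuous. Without constraints both give fourth order convergence of the cost. On a given grid PWLH never costs more, and FFOH has about half as many decision variables.

The costs produced by halving decrease monotonically, but this does not imply that a small decrease signals a small error. In this paper we ask whether it does. The question separates the two holds. A discontinuous input can miss a constraint junction in the same way on several consecutive grids, so that refinement appears to gain almost nothing. A continuous input passes the error at a junction on to the neighboring intervals, where halving detects it. Continuity thus makes the error larger and the stopping rule reliable, and we quantify both effects.

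## 2. PROBLEM DEFINITION

We consider $\dot x=Ax+Bu$ with $x(0)=x_0\in\mathbb R^n$, the constraint $u(t)\in U=\{u\in\mathbb R^m: Du\le d\}$, and the cost

$$V(u)=\frac12\int_0^T(x'Qx+u'Ru)\,dt+\frac12x(T)'\bar Px(T).\tag{1}$$

Let $u^*$ and $V^*$ be the optimal input and cost. This is the problem that the halving loop of Pannocchia et al. (2009) discretizes once its last grid point $T$ is fixed, with $\bar P$ their Riccati penalty. If $d>0$ and the unconstrained regulator remains feasible from $x^*(T)$ onward, then $V^*$ is the infinite horizon optimum. We keep $T$ fixed.

*Assumption 1.* $R$ is positive definite, $Q$ and $\bar P$ are positive semidefinite, and $d\ge0$.

*Assumption 2.* $B$ has full column rank and $\bar P$ is positive definite.

Assumption 1 holds throughout, and Assumption 2 is used only where stated. We change input coordinates so that $R=I$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2(0,T)$. Positive constants $c,C$ may depend on the data and on $x_0$, but not on the grid level.

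Fix any initial partition of $[0,T]$, and let $\delta(t)$ be the length of the initial interval containing $t$. At level $j$ each initial interval is divided into $2^j$ equal cells, of length $\Delta=h\delta$ with $h=2^{-j}$. PWLH inputs (superscript I) are affine on each cell. FFOH inputs (superscript II) are also continuous. For either hold, let $u_j$ be the best feasible input at level $j$, and set

$$V_j=V(u_j),\qquad E_j=V_j-V^*,\qquad S_j=V_{j-1}-V_j .$$

The *halving test* stops at the first level, after its starting level, with $S_j<\mu V_{j-1}$. We put no cap on the number of levels.

Most results assume that $u^*$ is not piecewise affine. Under the usual stabilizability and detectability hypotheses, this holds whenever $u^*$ is nonzero and interior to $U$ on some interval. The reason is that the Hamiltonian matrix is then nonsingular, so its flow has no polynomial outputs other than zero.

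Several related results are available. Rösch (2006) proved an $O(h^{3/2})$ input error for piecewise linear controls when the solution is piecewise $C^2$. Sharp error constants for piecewise constant inputs with inactive constraints were obtained by Bini and Buttazzo (2014) and Colombo et al. (2026). The latter also use the fact that the state part of the Hessian is asymptotically negligible. Pannocchia et al. (2015) avoided the halving test by computing a separate lower bound on $V^*$. In finite element analysis, the inequality $E_j\le qE_{j-1}$ with $q<1$ is called saturation. It has been justified for linear elliptic problems by Dörfler and Nochetto (2002) and Carstensen et al. (2016), and studied for obstacle problems by Zou et al. (2011). We borrow from this literature the device of testing with midpoint hat functions.

We know of no earlier proof or disproof of saturation for the input-constrained regulator, nor of an asymptotically exact error formula for these holds in the presence of junctions. We give the formula in Theorem 5 and its consequence for the mean error in Theorem 6. Theorems 10 and 11 treat the halving test.

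## 3. JUNCTIONS, ERROR EXPANSION AND COST COMPARISON

### *3.1 Structure of the optimal input*

For an input $v$ with state $x_v$, put $w_v=-B'\lambda_v$, where $\dot\lambda_v=-A'\lambda_v-Qx_v$ and $\lambda_v(T)=\bar Px_v(T)$. Since $V$ is quadratic,

$$V(v+\psi)=V(v)+(v-w_v,\psi)+\tfrac12\|\psi\|^2+K(\psi),\tag{2}$$

in which $K(\psi)$ is the state cost generated by $\psi$ from the origin. An integration by parts gives

$$0\le K(\psi)\le C\max_t\Big|\int_0^t\psi\Big|^2\le C\|\psi\|^2 .$$

Write $w=w_{u^*}$ and let $\Pi$ be the projection onto $U$. Optimality means $u^*=\Pi w$. Hence $u^*$ and $\ddot w$ are Lipschitz, and the optimal state and costate solve

$$\dot x=Ax+B\,\Pi(-B'\lambda),\qquad\dot\lambda=-A'\lambda-Qx.\tag{3}$$

With $\nu=w-u^*$, identity (2) gives $V(v)-V^*=\mathcal F(v)+K(v-u^*)$, where

$$\mathcal F(v)=\tfrac12\|v-u^*\|^2+(\nu,u^*-v)=\tfrac12\|v-w\|^2-\tfrac12\|u^*-w\|^2.\tag{4}$$

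For feasible $v$ we have $(\nu,u^*-v)\ge0$, so $\|u_j-u^*\|^2\le2E_j$.

For a face $F$ of $U$, let $N_F$ be its normal cone and $\pi_F$ the projection onto its affine hull. As $F\subseteq G$ range over pairs of nonempty faces, the *strata* $\operatorname{ri}F+\operatorname{ri}N_G$ partition $\mathbb R^m$; see Robinson (1992) for this subdivision. Such a stratum has codimension $\dim G-\dim F$, and $\Pi=\pi_F$ on it. Strata of codimension one are called *walls*.

*Lemma 3.* (Finitely many arcs). For every $x_0$, the interval $[0,T]$ splits into finitely many closed *arcs*. On each arc $w$ is analytic, and in its interior $w$ stays in one stratum.

*Proof.* Thuan and Camlibel (2011), extending Camlibel et al. (2006), prove the following. Let a continuous vector field be affine on each member of a polyhedral subdivision. Then every trajectory stays in a single member on a left neighborhood of any given time, and in a single member on a right neighborhood. System (3) is of this type, so $w$ is piecewise analytic by compactness. The strata are determined by the signs of finitely many affine functions. On an analytic piece, each of these vanishes identically or has finitely many zeros. ∎

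We call $x_0$ *regular* if $w(t)$ lies in open strata except at finitely many *junctions* $\tau_1,\dots,\tau_p$, at which it crosses a wall transversally, and no junction is a node of the initial partition.

Let $\tau$ be a junction on the wall of the pair $F\subset G$. Then $F$ is a facet of $G$ and $N_G$ is a facet of $N_F$. Let $g$ be the unit vector parallel to $G$, orthogonal to $F$ and pointing out of $G$. Then

$$\begin{aligned}G&=\operatorname{aff}F+\{yg:y\le0\}&&\text{near }u^*(\tau),\\ N_F&=\operatorname{span}N_G+\{yg:y\ge0\}&&\text{near }\nu(\tau).\end{aligned}\tag{5}$$

Consequently, near $\tau$,

$$u^*=\pi_Fw+\min(s,0)\,g,\qquad s(t)=\langle g,w(t)-u^*(\tau)\rangle .$$

The jump of $\dot u^*$ at $\tau$ has size $\sigma=|\dot s(\tau)|>0$.

*Lemma 4.* (Almost every state is regular). Let Assumption 2 hold and let $Z\subset[0,T]$ be a null set. Then almost every $x_0$ is regular and has no junction in $Z$.

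*Proof.* Parameterize the solutions of (3) with $\lambda(T)=\bar Px(T)$ by $x_T=x(T)$. For two solutions, denoted with and without a bar, monotonicity of $\Pi$ gives $\frac d{dt}\langle x-\bar x,\lambda-\bar\lambda\rangle\le0$. Hence

$$\langle x(t)-\bar x(t),\lambda(t)-\bar\lambda(t)\rangle\ge c|x_T-\bar x_T|^2 .$$

The flow of (3) is Lipschitz, so $x_T\mapsto\lambda(t)$ is bi-Lipschitz, uniformly in $t$. It is onto by invariance of domain. Thus there is a locally Lipschitz map $\Gamma:[0,T]\times\mathbb R^n\to\mathbb R^n$ with $\Gamma(t,\lambda(t))=x_0$ along every optimal trajectory.

Add the initial nodes to $Z$. Since $B'$ is onto, preimages under $\lambda\mapsto-B'\lambda$ preserve codimension. Let $H$ be the preimage of the affine hull of a stratum.

- If $H$ has codimension at least two, then $\Gamma([0,T]\times H)$ is null.
- If $H$ is a hyperplane, then $\Gamma(Z\times H)$ is null.
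- If $H$ is a hyperplane, the points of $[0,T]\times H$ at which the restriction of $\Gamma$ is not differentiable, or has zero Jacobian, have a null image. This follows from the area formula (Evans and Gariepy, 1992).

A tangential contact of $\lambda$ with $H$ is a point of the last kind. Indeed $\Gamma$ is Lipschitz and constant along the trajectory, so the derivative of the restriction in the direction $(1,\dot\lambda)$ vanishes.

Outside these finitely many null sets, $w$ leaves the open strata only by transversal wall crossings at times not in $Z$. These times are isolated and form a closed set, so they are finite in number. ∎

### *3.2 Error expansion for the two holds*

Let junction $\tau_i$ lie in an initial interval with left end $a_i$ and length $\delta_i$. Its *phase* at level $j$ is

$$\theta_i=\pm\,2^j(\tau_i-a_i)/\delta_i\pmod 1 .$$

The sign is plus if $u^*$ moves from the smaller face to the larger one, and minus otherwise. Halving the grid doubles the phase. We write $|\theta|_{\mathbb Z}$ for the distance from $\theta$ to the nearest integer.

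With $\gamma=\sqrt3/6$, define two 1-periodic Lipschitz functions by

$$\begin{aligned}\Phi^{\rm I}(\theta)&=\tfrac14\theta_+^2-\tfrac13\theta^3,&&-\tfrac13\le\theta\le\tfrac23,\\ \Phi^{\rm II}(\theta)&=\gamma\theta^2-\tfrac13\theta^3,&&\gamma-\tfrac12\le\theta\le\gamma+\tfrac12 .\end{aligned}\tag{6}$$

Finally, let $\kappa=\frac1{1440}\int_0^T\delta^4|\ddot u^*|^2dt$, with the integral taken arc by arc. Thus $\kappa>0$ exactly when $u^*$ is not piecewise affine.

*Theorem 5.* (Two-term error expansion). Let $x_0$ be regular. For either hold, with the corresponding $\Phi$,

$$E_j=\frac{h^3}2\sum_{i=1}^p\sigma_i^2\delta_i^3\,\Phi(\theta_i)+\kappa h^4+O\Big(h^4\sum_{i=1}^p|\theta_i|_{\mathbb Z}+h^5\Big).\tag{7}$$

If $\kappa>0$, the remainder is $O(h^{1/3})$ times the sum of the first two terms.

*Proof.* We construct an explicit input $\hat v$, show that it minimizes $\mathcal F$ up to $O(h^5)$, and evaluate its cost.

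*Step 1: the smooth part.* Let $\tilde w$ be continuous and affine on each cell, with nodal values $w-\frac1{12}\Delta^2\ddot w$. At an initial node either value of $\Delta$ may be used. Put $z=w-\tilde w$. On a cell with left end $t_k$ and local coordinate $\xi\in[0,1]$,

$$z=\tfrac12\Delta^2\ddot w(t_k)\big(\xi^2-\xi+\tfrac16\big)+O(h^3).\tag{8}$$

The only exceptions are the boundedly many cells touching an initial node, where $z=O(h^2)$. The quadratic in (8) is orthogonal to affine functions and has squared integral $1/180$. Therefore, for every cellwise affine $\psi$,

$$|(z,\psi)|\le Ch^{5/2}\|\psi\|,\qquad\max_t\Big|\int_0^tz\Big|\le Ch^3.\tag{9}$$

*Step 2: the candidate.* Around each junction fix a small window that lies inside one initial interval and is a union of cells for all large $j$. Take the windows disjoint, and small enough that (5) applies and $\dot s\ne0$ on them. Outside the windows put $\hat v=\Pi\tilde w$. There $\tilde w$ stays in the same open strata as $w$, so $\hat v$ is cellwise affine.

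The construction in a window is symmetric under time reversal, so suppose $\dot s<0$. Let $\tilde s=\langle g,\tilde w-u^*(\tau)\rangle$. Its nodal values $s_k$ are decreasing. Put $\rho=1/2$ for PWLH and $\rho=2-\sqrt3$ for FFOH. Renumber the nodes so that $t_0$ is the last one with $s_k+\rho s_{k-1}\ge0$, and let $\theta=(\tau-t_0)/\Delta$, which represents the phase. For bounded $k$,

$$s_k=\sigma\Delta(\theta-k)+O(h^2).$$

Hence $\theta$ lies within $O(h)$ of $[-\frac\rho{1+\rho},\frac1{1+\rho}]$, which is the interval in (6).

In the window set $\hat v=\pi_F\tilde w+yg$, with $y=0$ to the left of $t_0$ and $y=\tilde s+\eta$ to the right. The cellwise affine correction $\eta$ is defined as follows.

- For PWLH, $\eta$ runs from $-(s_0)_+$ to $\frac12(s_0)_+$ on $[t_0,t_1]$ and vanishes afterwards.
- For FFOH, $\eta(t_k)=-s_0(-\rho)^k$ for $k\ge0$, except that $\eta=0$ at the right end of the window. This truncation is exponentially small in $1/h$.

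In both cases $y\le0$. At $t_1$ this follows from $s_1+\rho s_0<0$ and $s_1<s_0$. For FFOH and $k\ge2$ it follows from $|s_0|<0.8\,\sigma\Delta$ and $s_k<-1.2\,\sigma\Delta$. By (5), $\hat v$ is a feasible input of the required hold.

*Step 3: near optimality.* Let $\phi$ range over the nodal basis, which consists of hat functions for FFOH and of their two halves for PWLH. In a window we compute $\frac6\Delta\int(\tilde s-y)\phi$, ignoring the truncation.

For FFOH, at node $k$ this quantity is

- $s_{k-1}+4s_k+s_{k+1}>0$ if $k<0$, since $s_{-1}>0$ and $s_0\ge-\rho s_{-1}$;
- $s_{-1}+(4-\rho)s_0=(s_0+\rho s_{-1})/\rho\ge0$ if $k=0$;
- a multiple of $1-4\rho+\rho^2=0$ if $k>0$.

For PWLH, a cell $[t_{k-1},t_k]$ with $k\le0$ gives $2s_{k-1}+s_k$ and $s_{k-1}+2s_k$, both nonnegative. The cell $[t_0,t_1]$ gives $\frac32(s_0)_+$ and $0$. Later cells give zero.

Thus the integral is always nonnegative, and it vanishes unless the corresponding nodal value of $y$ is zero. Now

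$$\tilde w-\hat v=(\tilde w-\pi_G\tilde w)+(\tilde s-y)g,$$

and the first term stays near $\nu(\tau)$ in $\operatorname{ri}N_G$. By (5), $\int(\tilde w-\hat v)\phi$ therefore belongs to the normal cone of $U$ at the corresponding nodal value of $\hat v$. The same holds at the ends of the windows and outside them. There $\hat v$ stays in one face and $\tilde w-\hat v$ stays in its normal cone.

For any feasible $v$ of the same hold, expand $v-\hat v$ in the nodal basis. This gives $(\hat v-\tilde w,v-\hat v)\ge0$, up to an exponentially small multiple of $\|v-\hat v\|$ from the truncation. With (9),

$$\mathcal F(v)-\mathcal F(\hat v)=\tfrac12\|v-\hat v\|^2+(\hat v-\tilde w-z,\,v-\hat v)\ge-Ch^5 .$$

It follows that

$$\mathcal F(\hat v)-Ch^5\le E_j\le\mathcal F(\hat v)+K(\hat v-u^*).\tag{10}$$

*Step 4: evaluation.* Let $\Lambda_F$ be the linear part of $\pi_F$. Outside the windows the integrand of $\mathcal F(\hat v)$ is $\frac12|\Lambda z|^2$, where $\Lambda$ is the linear part of $\Pi$ and $\Lambda\ddot w=\ddot u^*$. In a window it is

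$$\tfrac12|\Lambda_Fz|^2+\tfrac12\big[(y-s)^2-s_+^2\big].$$

With $\zeta=\langle g,z\rangle=s-\tilde s$, integration over the window gives

$$\int\big[(y-s)^2-s_+^2\big]=\int_{t>t_0}(\eta-\zeta)^2-\int_{t_0}^\tau s^2,$$

the last integral being oriented. The individual terms are as follows.

- By (8), all the terms quadratic in $z$, including $\frac12\int_{t>t_0}\zeta^2$, sum to $\kappa h^4+O(h^5)$.
- For PWLH, $\int\eta^2=\frac14\Delta(s_0)_+^2$. For FFOH, up to the truncation, $\int\eta^2=\frac\Delta3s_0^2\frac{1-\rho+\rho^2}{1-\rho^2}=\gamma\Delta s_0^2$. Here $s_0=\sigma\Delta\theta+O(h^2)$.
- By (9), $\int\eta\zeta=O(h^4|\theta|+h^5)$.
- Finally, $\int_{t_0}^\tau s^2=\frac13\sigma^2\Delta^3\theta^3+O(h^4|\theta|)$.

We have $|\theta|\le4|\theta|_{\mathbb Z}$ for small $h$. Also, $\theta$ can leave the interval in (6) only by $O(h)$, and only when $|\theta|_{\mathbb Z}>1/5$. Hence $\mathcal F(\hat v)$ equals the right side of (7).

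It remains to bound $K$. The difference $\hat v-u^*$ consists of projections of $z$ on boundedly many intervals, the terms $\eta g$, and the terms $\pm sg$ between each $t_0$ and $\tau$. By (9), its primitive is $O(h^3+h^2\sum|\theta_i|_{\mathbb Z})$. So $K(\hat v-u^*)$ is absorbed in the remainder, and (10) proves (7).

For the last assertion, use $\Phi(\theta)\ge c|\theta|_{\mathbb Z}^3$ and

$$h^4|\theta|_{\mathbb Z}=h^{1/3}\big(h^3|\theta|_{\mathbb Z}^3\big)^{1/3}\big(h^4\big)^{2/3}.\qquad∎$$

### *3.3 The price of continuity*

For a regular state without junctions, (7) gives $E_j=\kappa h^4+O(h^5)$ for both holds. In that case continuity costs nothing to leading order. Junctions change this by a factor that does not depend on the system.

*Theorem 6.* (Cost comparison). Under Assumption 2, for almost every $x_0$,

$$\lim_{J\to\infty}\frac1J\sum_{j=1}^J8^jE_j^{\rm I}=\frac1{216}\sum_i\sigma_i^2\delta_i^3,\qquad\lim_{J\to\infty}\frac1J\sum_{j=1}^J8^jE_j^{\rm II}=\frac{\sqrt3}{216}\sum_i\sigma_i^2\delta_i^3 .$$

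*Proof.* By Borel's theorem on normal numbers, $2^j\theta$ is equidistributed modulo 1 for almost every $\theta$ (Kuipers and Niederreiter, 1974). Apply Lemma 4 with $Z$ the set of exceptional times. Then almost every $x_0$ is regular, and each of its phases is equidistributed.

By (7), it suffices to integrate $\Phi$ over a period. Direct integration gives $\int\Phi^{\rm I}=1/108$. The identity

$$\Phi^{\rm II}(\gamma+a)=\frac{\sqrt3}{108}+\frac a{12}-\frac{a^3}3,\qquad|a|\le\tfrac12,\tag{11}$$

gives $\int\Phi^{\rm II}=\sqrt3/108$. ∎

## 4. ANALYSIS OF THE HALVING TEST

### *4.1 Two estimates without regularity*

In this subsection $x_0$ need not be regular. A *kink* is a time in $(0,T)$ at which $\dot u^*$ jumps. By Lemma 3 there are finitely many kinks, and for regular states they are the junctions. Let $\epsilon_i$ be the distance from the $i$th kink to the nearest node.

*Lemma 7.* (Upper bound). For every $x_0$ and large $j$,

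$$E_j^{\rm I}\le E_j^{\rm II}\le C\Big(h^4+h\sum_i\epsilon_i^2\Big)\le Ch^3.$$

Moreover, $\|u_j-u^*\|_\infty\le Ch$ for either hold.

*Proof.* Let $v$ be the FFOH interpolant of $u^*$, modified so that its value at the node nearest to each kink $\tau$ is $u^*(\tau)$. It is feasible. We have $|v-u^*|\le Ch^2$, except on the two cells adjacent to a modified node, where $|v-u^*|\le C(\epsilon_i+h^2)$. This bounds $\|v-u^*\|^2$ and $K(v-u^*)$ as required.

It remains to bound $\int\langle\nu,u^*-v\rangle$. On an arc, $u^*$ lies in a fixed face $F$ and $\nu\in N_F$. The integrand thus vanishes wherever $v\in F$, which covers every cell contained in an arc.

Consider a cell containing the common end $\tau$ of two arcs. The vector $\nu(\tau)$ is normal to both faces, so the integrand equals $\langle\nu(t)-\nu(\tau),u^*-v\rangle$. If $\tau$ is not a kink, this is $O(h^3)$ and contributes $O(h^4)$. If $\tau$ is a kink, both nodal values lie in the face of the arc that covers the longer part of the cell. The integrand is then supported between $\tau$ and the nearest node, and it contributes $O(h\epsilon_i^2)$.

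The last assertion follows from $\|u_j-u^*\|^2\le Ch^3$, because $u_j$ is cellwise affine and $u^*$ is Lipschitz. ∎

*Lemma 8.* (Decrease on a curved arc). If $u^*$ is not piecewise affine, then $S_{j+1}\ge ch^4$ for either hold and large $j$.

*Proof.* Choose a compact interval $W$ inside an initial interval and interior to an arc with face $F$. Choose it, together with a unit vector $g$ parallel to $F$, so that $\langle g,\ddot w\rangle=\langle g,\ddot u^*\rangle\ge c$ on $W$.

Let $v=u_j$. By Lemma 7 and the costate equation, $\ddot w_v=\ddot w+O(h)$. Uniformly small perturbations of $v$ along $g$ supported in $W$ are feasible. Indeed, constraints that are active on all of $F$ are unaffected, and the others have uniform slack.

There is a bounded scalar function $\chi_0$ of the level $j+1$ hold that is supported on at most three cells and is orthogonal to all scalar functions of the level $j$ hold.

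- For PWLH, take $|2\xi-1|-\frac12$ on one cell.
- For FFOH, take the linear spline wavelet of Chui and Wang (1992). Its values are $-1,6,-10,6,-1$ at five consecutive level $j+1$ nodes centered at a cell midpoint, and zero at all other nodes.

In both cases the second moment of $\chi_0$ is a positive multiple of $\Delta^3$. Taylor's formula therefore gives $(w_v,\chi_0g)\ge ch^3$.

Let $\chi$ be a sum of at least $c/h$ disjoint translates of $\chi_0$ in $W$. Then $(v-w_v,\chi g)\le-ch^2$ and $\|\chi\|\le C$. Apply (2) with $\psi=\varepsilon h^2\chi g$ and a small fixed $\varepsilon>0$. ∎

### *4.2 The continuous hold*

Define

$$q_*=\sup_{\theta\notin\mathbb Z}q(\theta),\qquad q(\theta)=\frac{\Phi^{\rm II}(2\theta)}{8\,\Phi^{\rm II}(\theta)} .$$

*Lemma 9.* (Contraction factor). We have $0.554<q_*<5/9$.

*Proof.* Put $\beta=\frac12-\gamma$ and $f(\theta)=\gamma\theta^2-\theta^3/3$. For $0<\theta\le\gamma$,

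$$q=\frac{\gamma/2-\theta/3}{\gamma-\theta/3}\le\frac12 .$$

For $\gamma\le\theta\le\gamma+\frac12$, identity (11) gives $\Phi^{\rm II}(\theta)\ge\sqrt3/108=\frac12\max\Phi^{\rm II}$, so $q\le1/4$.

It remains to consider $\theta=-a$ with $0<a\le\beta$. Put $b=(2-\beta/a)_+\in[0,1]$. The identity $f(\theta+1)=f(\theta)-(\theta+\beta)^2$ gives

$$1-q=\frac{4\gamma+b^2}{8\gamma+8a/3}.$$

At $a=\beta/2$ this yields $q=(3\gamma+\beta)/(6\gamma+\beta)>0.554$.

The inequality $q<5/9$ is equivalent to $\frac49\gamma+b^2>\frac{32}{27}a$. Since $a\le\beta/(2-b)\le\frac\beta4(2+b+b^2)$, we have

$$\tfrac49\gamma+b^2-\tfrac{32}{27}a\ \ge\ 0.128+b^2-0.0627(2+b+b^2).$$

The quadratic on the right has positive leading coefficient and negative discriminant, so it is bounded below by a positive constant. ∎

*Theorem 10.* (Reliability for FFOH). Suppose that $u^*$ is not piecewise affine.

(a) There is a constant $C$ such that $E_j^{\rm II}\le CS_j^{\rm II}$ for all large $j$.

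(b) If $x_0$ is regular, then $\limsup_jE^{\rm II}_j/E^{\rm II}_{j-1}\le q_*$. Hence $E_j^{\rm II}\le\frac54S_j^{\rm II}$ for all large $j$.

(c) Under Assumption 2, the upper limit in (b) equals $q_*$ for almost every such $x_0$ with exactly one kink. In particular, $\frac54$ cannot be replaced by $1.24$.

*Proof.* (a) Write $v=u_j^{\rm II}$, $E=E_j^{\rm II}$ and $S=S_{j+1}^{\rm II}$. We first show that $S$ controls the error at cell midpoints. We then use continuity to control the error at the kinks.

Let $\phi$ be the level $j+1$ hat function at a cell midpoint $\bar t$. Put

$$\bar w=\frac{\int w_v\phi}{\int\phi},\qquad b=\Pi\bar w-v(\bar t).$$

The input $v+\varepsilon b\phi$ is feasible for $0\le\varepsilon\le1$. By the projection inequality,

$$(v-w_v,b\phi)=\langle v(\bar t)-\bar w,b\rangle\int\phi\le-|b|^2\int\phi .$$

Thus (2) gives $S\ge ch|b|^2$. Since $\|w_v-w\|_\infty\le C\|v-u^*\|\le C\sqrt E$, we also have $|\Pi\bar w-u^*(\bar t)|\le C(h^2+\sqrt E)$. At every midpoint, therefore,

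$$|v(\bar t)-u^*(\bar t)|\le C\omega,\qquad\omega^2=S/h+h^4+E.\tag{12}$$

Fix an integer $L\ge2$. Below, only constants written $C_L$ depend on $L$, and $j$ is large depending on $L$. Let $\tau$ be a kink, $\sigma$ the size of its jump, and $t_0$ the nearest node, at distance $\epsilon$. Let $\ell_\pm$ be the two one-sided tangent lines of $u^*$ at $\tau$.

These lines differ by $\sigma\epsilon$ at $t_0$. Since $v$ has a single value there, it differs from one of them by at least $\sigma\epsilon/2$. This is the step that requires continuity. By symmetry, suppose that line is $\ell_+$, and put $e_k=(v-\ell_+)(t_k)$.

The midpoints of the $L$ cells to the right of $t_0$ do not precede $\tau$. At these midpoints, and on $[t_1,t_L]$, we have $|u^*-\ell_+|\le C_Lh^2$. Hence (12) gives $|e_k+e_{k+1}|\le C_L\omega$ for $0\le k<L$, and so

$$|e_k|\ge\sigma\epsilon/2-C_L\omega,\qquad0\le k\le L .$$

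The integral of $|v-\ell_+|^2$ over a cell is at least $\frac\Delta6(|e_k|^2+|e_{k+1}|^2)$. Summing over $[t_1,t_L]$,

$$cLh\epsilon^2\le\|v-u^*\|^2+C_Lh\omega^2\le2E+C_L(S+h^5+hE).$$

Insert this bound, for each kink, into Lemma 7:

$$E\le Ch^4+\frac CLE+C_L(S+h^5+hE).$$

Choosing $L$ large and then $h$ small gives $E\le C(h^4+S)$. By Lemma 8, $E\le CS$. Since $E_{j+1}^{\rm II}\le E$, this proves (a).

(b) Halving multiplies each junction term of (7) by at most $q_*$, and the term $\kappa h^4$ by $1/16$. The remainder is relatively negligible by Theorem 5. By Lemma 9, $E_j\le\frac59E_{j-1}=\frac59(E_j+S_j)$ for large $j$, which gives $E_j\le\frac54S_j$.

(c) As in Theorem 6, the phase is equidistributed for almost every such $x_0$. Along levels at which it tends to a given $\theta\notin\mathbb Z$, (7) shows that $E_{j+1}/E_j\to q(\theta)$. Finally, $q_*/(1-q_*)>1.24$. ∎

Thus, for a regular state with $\kappa>0$ and a sufficiently fine starting level, the halving test with FFOH returns an input whose error is at most $\frac54\mu V_{j-1}$, whatever the tolerance $\mu$.

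### *4.3 The discontinuous hold*

*Theorem 11.* (Sharp loss of reliability for PWLH). Suppose that $u^*$ is not piecewise affine.

(a) There is a constant $C$ such that $E_j^{\rm I}\le C(S_j^{\rm I})^{3/4}$ for all large $j$.

(b) Under Assumption 2, almost every such $x_0$ with exactly one kink has the following property. For every integer $r\ge1$ and every $0<\varepsilon<2^{-r}/3$, there is a set of levels $j$ of density $2^{-r}/3-\varepsilon$ along which

$$V_j^{\rm I}-V_{j+r}^{\rm I}\le Ch^4,\qquad E_{j+r}^{\rm I}\ge ch^3 .\tag{13}$$

(c) For the states in (b) and any starting level, there are tolerances $\mu\to0$ for which the halving test with PWLH stops with error at least $c\mu^{3/4}$.

*Proof.* Part (a) follows from Lemmas 7 and 8.

For (b), take a regular state with equidistributed phase. Consider the levels at which $\theta\in[-2^{-r}/3,-\varepsilon]$ modulo 1. They have the stated density. At these levels both $\theta$ and $2^r\theta$ lie in $[-\frac13,0]$, so

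$$\Phi^{\rm I}(2^r\theta)=8^r\Phi^{\rm I}(\theta)\ge8^r\varepsilon^3/3 .$$

The junction terms of (7) at levels $j$ and $j+r$ are therefore equal and of exact order $h^3$. This proves (13) for large $j$, and discarding finitely many levels does not change the density.

For (c), take $r=1$ and $\mu=2Ch^4/V^*$ along these levels, with $C$ from (13). The test stops at level $j+1$ or earlier. Its error is then at least $E_{j+1}^{\rm I}\ge ch^3\ge c'\mu^{3/4}$. ∎

Part (b) shows that waiting for any fixed number of consecutive small decreases does not restore an $O(\mu)$ bound. Since $E_j^{\rm I}\le E_j^{\rm II}$, one remedy is to run the test with FFOH and to use PWLH only on the final grid.

## 5. CASE STUDY

The failure already occurs for a scalar integrator. Take $\dot x=u$, $|u|\le1$, $Q=R=\bar P=1$ and $T=1$, with one initial interval. For $x_0=1+\tau$ with $0<\tau<1$, the infinite horizon optimal input is

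$$u^*(t)=\begin{cases}-1,&t\le\tau,\\-e^{-(t-\tau)},&t>\tau .\end{cases}$$

Each of these states is regular and has one junction, with $\sigma=1$ and $\kappa=(1-e^{-2(1-\tau)})/2880$. Theorem 11 thus applies to almost every $x_0\in(1,2)$.

For $x_0=13/7$ the phase has period three. Table 1 lists the resulting limits, which are evaluations of (7) rather than simulations.

Table 1. Limits as $j\to\infty$ along each residue class, for $x_0=13/7$

| $j \bmod 3$ | Phase | $8^jE_j^{\rm I}$ | $E^{\rm I}_{j+1}/E^{\rm I}_j$ | $8^jE_j^{\rm II}$ | $E^{\rm II}_{j+1}/E^{\rm II}_j$ |
|---|---|---|---|---|---|
| 0 | $-1/7$ | $4.86\cdot10^{-4}$ | 1 | $3.43\cdot10^{-3}$ | 0.470 |
| 1 | $-2/7$ | $3.89\cdot10^{-3}$ | 0.316 | $1.29\cdot10^{-2}$ | 0.130 |
| 2 | $3/7$ | $9.84\cdot10^{-3}$ | 0.006 | $1.34\cdot10^{-2}$ | 0.032 |

PWLH has the smaller error on every grid, yet every third halving removes a vanishing fraction of that error. At those steps the input leaves its bound within the last third of a cell on both grids, and the best affine input stays on the bound throughout that cell. With FFOH, every sufficiently late halving removes more than half of the error.

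## 6. CONCLUSIONS

We analyzed the halving test for the input-constrained regulator on a fixed horizon, when the optimal input is not piecewise affine. With the continuous hold the test is asymptotically reliable for every such initial state, with the constant $5/4$ for regular states. With the discontinuous hold the guaranteed error is of order $\mu^{3/4}$. Under Assumption 2, this order is attained for almost every such state with one junction, and the mean price of continuity is the factor $\sqrt3$ for almost every state with a junction.

The level from which these estimates hold depends on the initial state, and we give no computable bound on it. The proof of (13) extends to several junctions whenever all their phases enter the critical interval together infinitely often. We have not determined for which systems this happens.
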